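\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bracket}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Level repulsion between the areas swept by $N$ vicious Brownian paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The joint density of the $N$ areas swept by reunions and meanders of $N$ vicious Brownian paths above an absorbing wall is studied where some of the areas coincide or vanish. For fixed $N$, as any set of gaps between areas closes in fixed ratios, the density is shown to factorise asymptotically into a positive constant, an essential singularity, a power, and the joint density of the areas of fewer walkers with modified masses. Transcendental powers occur for every $N\geq3$. Paths conditioned on a small gap between their areas are shown to fuse into one heavier walker. Finally, the exponent governing the $j$-th gap is proved to be of order $N^{1/3}(N+1-j)^{2/3}$, uniformly in $N$ and $j$.

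\medskip
\noindent\textbf{Keywords} Vicious walkers $\cdot$ Airy distribution $\cdot$ Level repulsion $\cdot$ Brownian motion in cones
\end{abstract}

\section{Introduction}
Non-intersecting Brownian paths entered statistical physics as models of fibres and interfaces \cite{deGennes,Fisher}, and their positions at a fixed time are distributed like eigenvalues of random matrices \cite{KT}. The area under a single Brownian excursion has a long history of its own \cite{Takacs,MC,Janson}. Its density, the Airy distribution function, vanishes at the origin like $x^{-5}e^{-2\alpha_1^3/(27x^2)}$, where $-\alpha_1>-\alpha_2>\cdots$ are the zeros of the Airy function. P\'erez Castillo and Boyer \cite{PCB} brought the two subjects together. They introduced the joint density of the areas $A_1<\cdots<A_N$ under $N$ vicious paths and computed the law of $A_1+\cdots+A_N$ by free fermions. The means of $A_1$ and $A_N$ had been studied by Tracy and Widom \cite{TW}.

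The areas form an ordered random spectrum, and in this work we ask how its levels repel. For the positions of a reunion at a fixed time, the density of a gap vanishes quadratically. For the areas, free fermions no longer apply and the answer is quite different. For instance, for a reunion of three paths of unit duration above an absorbing wall, we prove that the density of $A_2-A_1$ behaves as
\begin{equation}
C\,x^{-\kappa}\exp\left(-\frac{4\alpha_1^3}{27x^2}\right),\qquad \kappa=21-\frac{2\pi}{\arctan\sqrt2}=14.4229\ldots,\qquad x\to0,
\label{eq:example}
\end{equation}
with $C>0$, and that $\kappa$ is transcendental. The reason is that two paths with almost equal areas fuse into a single walker of mass two, and $\kappa$ records how hard it is for this walker to avoid the others. We prove the corresponding result for every fixed $N$, every set of closing gaps, and both reunions and meanders, always with an absorbing wall.

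Several ingredients have precedents. Vicious walkers with unequal diffusion constants, and their wedge exponents, go back to Fisher and Gelfand \cite{FG}; here the unequal masses are generated by identical walkers. Irrational wedge exponents were used to rule out exact formulas for lattice walks in \cite{BRS}. Area tilts that confine all paths to the wall are studied in \cite{FS,IVW,CIW}, whereas our tilts leave some degrees of freedom diffusive. That a path conditioned to survive soon stops feeling a slowly moving boundary is a classical idea \cite{Uchiyama,DW}, which we use with a random boundary. We are not aware of earlier results on the repulsion between the areas.

The paper is organised as follows. Section \ref{sec:MD} defines the processes and collects the facts on cones that we quote. In section \ref{sec:PIA} the path integral is split into a confined part and a diffusive part. The asymptotics of the Laplace transform are obtained in section \ref{sec:LT} and inverted in section \ref{sec:ILT}, which contains the main results, Theorems \ref{th:joint} and \ref{th:gap}. The exponents are analysed in section \ref{sec:E}. Three technical proofs are given in the appendices.

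\section{Model definitions}
\label{sec:MD}
We need walkers with arbitrary masses $\bm m=(m_1,\ldots,m_d)$. Equip $\R^d$ with the norm $|y|^2=\sum_b m_by_b^2$ and the associated volume. Brownian motion $B$ in this space has independent coordinates of variances $t/m_b$. Let $\tau$ be its exit time from the convex cone
\[
F=\{y:0<y_1<\cdots<y_d\},
\]
and let $p_t(v,w)$ be the transition density of $B$ killed at $\tau$. Up to a factor, there is a unique positive harmonic function $h$ on $F$ vanishing on the boundary. It is homogeneous, and we call its degree $\gamma=\gamma(\bm m)$. We normalise it by $\int_Fh^2e^{-|v|^2/2}dv=1$.

Throughout, $C$ and $c$ are positive constants that may change from line to line. We use two standard facts about convex cones \cite{BS,Varopoulos,GSC,Garbit}:
\begin{gather}
p_t(v,w)\leq C\,t^{-\gamma-d/2}h(v)h(w)e^{-c|v-w|^2/t},\label{eq:hk1}\\
\lim_{v\to0}\frac{p_t(v,w)}{h(v)h(w)}=t^{-\gamma-d/2}e^{-|w|^2/(2t)}\quad\text{uniformly for bounded }w.\label{eq:hk2}
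\end{gather}
By scaling and integration they give $\Prob_v(\tau>t)\leq C|v|^\gamma t^{-\gamma/2}$ and, for fixed $v,w$ and $t\to\infty$,
\begin{equation}
p_t(v,w)\sim h(v)h(w)\,t^{-\gamma-d/2},\qquad \Prob_v(\tau>t)\sim\chi_F\,h(v)\,t^{-\gamma/2},\qquad \chi_F=\int_Fh\,e^{-|w|^2/2}dw.
\label{eq:hk3}
\end{equation}

The \emph{reunion} with masses $\bm m$ is the weak limit, in the uniform topology on $[0,1]$, of the Brownian bridge conditioned to stay in $F$ as both endpoints tend to $0$. The \emph{meander} is the limit of $B$ conditioned on $\tau>1$ as its starting point tends to $0$. These limits exist: away from a pinned end the laws converge in total variation by \eqref{eq:hk2}, and near such an end \eqref{eq:hk1} compares them with the $h$-transform of $B$, whose modulus is a Bessel process. Except at the pinned ends, the paths stay in the open cone.

Both laws are log-concave, being limits of Gaussian measures conditioned on convex sets. Log-concavity is preserved by linear images, by restriction to convex sets and by tilting with the exponential of a linear functional \cite{Borell}. Given the path outside $[\delta,1-\delta]$, the rest is a Brownian bridge conditioned to stay in $F$. Hence the vector of areas has a density and, as $\delta$ is arbitrary, its support is $\overline F$. We denote by $\mathcal P_{\bm m}$ the log-concave version of this density, which is positive and continuous in $F$.

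The processes of \cite{PCB} with absorbing boundary conditions are those with $N$ unit masses. In this case we write $W$ for the cone, $X=(X_1,\ldots,X_N)$ for the process and $\mathcal P_N$ for the joint density of
\[
A_i=\int_0^1X_i(s)\,ds,\qquad i=1,\ldots,N.
\]
Here $h_W(x)\propto\prod_ix_i\prod_{i<k}(x_k^2-x_i^2)$, which has degree $N^2$. With $x_0=A_0=0$, define the gaps
\[
\ell_j(x)=x_j-x_{j-1},\qquad G_j=A_j-A_{j-1}.
\]

Fix a non-empty set $J\subset\{1,\ldots,N\}$ of $q$ gaps that are to close, and put $\bm\ell=(\ell_j)_{j\in J}$ and $\bm G=(G_j)_{j\in J}$. Joining $j-1$ to $j$ for each $j\in J$ divides $\{0,\ldots,N\}$ into blocks. The block containing $0$ is the \emph{wall cluster}. The other $d=N-q$ blocks are the \emph{free clusters}, and from now on $m_1,\ldots,m_d$ are their sizes, listed from the bottom. We let $Y$ be the process with these masses, of the same type as $X$. We regard it as a path in $\R^N$ in which all members of the $b$-th free cluster follow $Y_b$ and the wall cluster stays at $0$. If $d=0$, we set $\gamma=0$ and $Y=0$, and all factors referring to $F$ or $\bm m$ equal $1$.

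\section{Path integral approach}
\label{sec:PIA}
Let $L=\{x:\bm\ell(x)=0\}$ and write $x=u+v$ with $u\in L^\perp$ and $v\in L$. The vector $v$ replaces each coordinate by the mean over its free cluster, or by $0$ in the wall cluster. Thus $L$ is isometric to $\R^d$ with masses $\bm m$. If $K=\{u\in L^\perp:\ell_j(u)>0,\ j\in J\}$, then
\begin{equation}
W=\{u+v:\ u\in K,\ v\in F,\ \ell_i(v)+\ell_i(u)>0\text{ for all }i\notin J\}.
\label{eq:W}
\end{equation}

For $\bl\in(0,\infty)^J$, consider the Hamiltonian
\[
H_{\bl}=-\tfrac12\Delta+\bl\cdot\bm\ell(u)\quad\text{on }K,
\]
with Dirichlet boundary conditions. Since $\bl\cdot\bm\ell(u)\geq c|u|$ on $K$, its spectrum is discrete. Let $E=E(\bl)$ be its simple lowest eigenvalue and $\varphi>0$ its normalised ground state. By scaling, $E$ is homogeneous of degree $2/3$. Let $k_t(u,u')$ be the kernel of $e^{-tH_{\bl}}$ and $Q_t(u)=\int_Kk_t(u,u')du'$. The following lemma is proved in appendix \ref{ap:H}.

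\begin{lemma}
\label{le:H}
(a) As $t\to\infty$,
\[
e^{tE}k_t(u,u')\to\varphi(u)\varphi(u'),\qquad e^{tE}Q_t(u)\to\varphi(u)\int_K\varphi .
\]
The convergence is locally uniform in $\bl$ and the limits are continuous in $\bl$. The left-hand sides are bounded uniformly in $u,u'$ and $t\geq2$.

(b) $E$ is analytic, the matrix $\Sigma=-\nabla^2E$ is positive definite, and $\nabla E$ is a bijection of $(0,\infty)^J$ onto itself.
\end{lemma}

We stretch time by a factor $T$. For the path $X^T(s)=\sqrt T\,X(s/T)$ we have
\[
\int_0^T\bl\cdot\bm\ell(X^T(s))\,ds=T^{3/2}\bl\cdot\bm G .
\]
We cut off one unit of time at each pinned end. Let $\mathbb M$ be $\chi_W$ times the law of the meander in $W$, and let
\[
\mathbb M_{\bl}(d\omega)=e^{-\int_0^1\bl\cdot\bm\ell(\omega(s))ds}\,\mathbb M(d\omega).
\]
Under $\mathbb M_{\bl}$, the endpoint $\omega(1)$ has a density that is positive on $W$ and at most $h_W(x)e^{-|x|^2/2}$. Write $\omega(1)=u+v$ and $\omega'(1)=u'+v'$.

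If the last condition in \eqref{eq:W} is ignored, the weight of the remaining part of the path factorises. For reunions, put $t=T-2$. Under $\Prob_t$, let $U$ be the bridge of duration $t$ from $u$ to $u'$ for the kernel $k$, and let $V$ be an independent bridge from $v$ to $v'$ for the kernel $p$. The ignored condition is the event
\[
\Omega_t=\{U_s+V_s\in W\text{ for all }s\in[0,t]\}.
\]
The Markov property and \eqref{eq:hk2} give, for every bounded functional $\Phi$ of the path,
\begin{equation}
\E\big[\Phi\,e^{-T^{3/2}\bl\cdot\bm G}\big]=T^{N^2+N/2}\iint\mathbb M_{\bl}(d\omega)\,\mathbb M_{\bl}(d\omega')\,k_t(u,u')\,p_t(v,v')\,\E_t[\Phi;\Omega_t].
\label{eq:reunion}
\end{equation}
On the right, $X^T$ consists of $\omega$, then $U+V$, then $\omega'$ reversed.

For meanders, put $t=T-1$. Let $U$ and $V$ be the corresponding independent processes with free final points, normalised by $Q_t(u)$ and $\Prob_v(\tau>t)$. Then
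\begin{equation}
\E\big[\Phi\,e^{-T^{3/2}\bl\cdot\bm G}\big]=\frac{T^{N^2/2}}{\chi_W}\int\mathbb M_{\bl}(d\omega)\,Q_t(u)\,\Prob_v(\tau>t)\,\E_t[\Phi;\Omega_t].
\label{eq:meander}
\end{equation}

The next lemma, proved in appendix \ref{ap:R}, says that the clusters stay thin and move apart.

\begin{lemma}
\label{le:R}
Fix $\bl$ and the endpoints. There are $C,c>0$ such that, for all large $t$:

(a) $\Prob_t\big(\max_{[s,s+1]}|U|>R\big)\leq Ce^{-cR}$ for $R>0$ and $2\leq s\leq t-3$. For meanders this holds for $2\leq s\leq t-1$.

(b) $\Prob_t\big(\min_{[s,2s]}\ell_i(V)\leq2s^{1/4}\big)\leq Cs^{-1/8}$ for $i\notin J$ and $1\leq s\leq t/4$.
\end{lemma}

\section{The Laplace transform}
\label{sec:LT}
Define
\begin{equation}
\beta=N^2-\gamma(\bm m)+\frac q2\quad\text{for reunions},\qquad \beta=\frac{N^2-\gamma(\bm m)}{2}\quad\text{for meanders}.
\label{eq:beta}
\end{equation}

\begin{theorem}
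\label{th:laplace}
Fix $N$, $J$ and $\bl\in(0,\infty)^J$. There is a constant $Z(\bl)\in(0,\infty)$ such that
\[
\mathcal L_T:=\E\,e^{-T^{3/2}\bl\cdot\bm G}\sim Z(\bl)\,T^\beta e^{-TE(\bl)},\qquad T\to\infty.
\]
Moreover, let $\bm\xi_T=T\bm G-\sqrt T\,\nabla E(\bl)$. Under the tilted law $\mathcal L_T^{-1}e^{-T^{3/2}\bl\cdot\bm G}\,\Prob$, the pair $(\bm\xi_T,X)$ converges weakly to $(\bm\xi,Y)$, where $\bm\xi$ is a centred Gaussian vector with covariance $\Sigma$, independent of $Y$.
\end{theorem}

In the proof, $\Phi=\Phi(\bm\xi_T,X)$ is bounded and uniformly continuous.

\subsection{Reunions}
We first fix $\omega,\omega'$ and find the limit of $\E_t[\Phi;\Omega_t]$. For $S\geq2$, let $\Omega_{t,S}$ be the event that $U+V$ stays in $W$ during $[0,S]\cup[t-S,t]$.

\emph{The two ends.} By Lemma \ref{le:H}(a) and \eqref{eq:hk3},
\[
\frac{k_{t-2S}(u_1,u_2)}{k_t(u,u')}\to e^{2SE}\frac{\varphi(u_1)\varphi(u_2)}{\varphi(u)\varphi(u')},\qquad
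\frac{p_{t-2S}(v_1,v_2)}{p_t(v,v')}\to\frac{h(v_1)h(v_2)}{h(v)h(v')}.
\]
Let $U^\infty$ and $V^\infty$ be the independent Markov processes with kernels $e^{sE}k_s(u,u_1)\varphi(u_1)/\varphi(u)$ and $p_s(v,v_1)h(v_1)/h(v)$. By Scheff\'e's lemma, the first $S$ units of time of $(U,V)$ and its last $S$ units, reversed, converge jointly in total variation to two independent copies of $(U^\infty,V^\infty)$. Put
\[
\varrho_S(u+v)=\Prob_{u,v}\big(U^\infty_s+V^\infty_s\in W\text{ for all }s\leq S\big),\qquad \varrho=\lim_{S\to\infty}\varrho_S .
\]

\emph{The middle.} By Lemma \ref{le:R}(a) and the tightness of the ends, $\max|U|/\sqrt T\to0$ in probability. Given the two ends, the middle parts of $U$ and $V$ are independent bridges of duration $t'=t-2S$. The rescaled middle part of $V$ converges to $Y$, by the definition of $Y$. For that of $U$, running from $u_1$ to $u_2$, and any $\bm\theta\in\R^J$, Lemma \ref{le:H} gives
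\[
\E\exp\left(-\frac{\bm\theta}{\sqrt T}\cdot\int\bm\ell(U_s)\,ds\right)=\frac{k_{t'}^{\bl+\bm\theta/\sqrt T}(u_1,u_2)}{k_{t'}^{\bl}(u_1,u_2)}\sim\exp\left(-\sqrt T\,\bm\theta\cdot\nabla E+\tfrac12\bm\theta\cdot\Sigma\bm\theta\right),
\]
where the superscript shows the parameter of the Hamiltonian. The ends contribute $O(T^{-1/2})$ to $\bm\xi_T$. So, given the ends, $\bm\xi_T$ converges to $\bm\xi$ and is independent of $V$. By bounded convergence,
\begin{equation}
\E_t[\Phi;\Omega_{t,S}]\to\varrho_S(u+v)\,\varrho_S(u'+v')\,\E\,\Phi(\bm\xi,Y).
\label{eq:finiteS}
\end{equation}

\emph{Contacts far from the ends.} We have $|\ell_i(u)|\leq2|u|$. By \eqref{eq:W}, the path therefore stays in $W$ during $[s,2s]$ if $|U|\leq s^{1/4}$ and $\ell_i(V)>2s^{1/4}$ there for all $i\notin J$. By Lemma \ref{le:R}, this fails with probability at most $Cs^{-1/8}$ for $2\leq s\leq t/4$. Summing over $s=S,2S,4S,\ldots$, the probability of leaving $W$ during $[S,t/4]$ is at most $CS^{-1/8}$. The same holds for $[3t/4,t-S]$ by time reversal. On $[t/4,3t/4]$, the minimum of $\ell_i(V)/\sqrt t$ converges in law to a strictly positive variable, while $\max|U|/\sqrt t\to0$. Hence
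\[
\limsup_{t\to\infty}\Prob_t(\Omega_{t,S}\setminus\Omega_t)\leq CS^{-1/8},
\]
and \eqref{eq:finiteS} holds with $\Omega_t$ and $\varrho$ in place of $\Omega_{t,S}$ and $\varrho_S$.

\emph{Integration.} By Lemma \ref{le:H}(a) and \eqref{eq:hk1},
\[
e^{tE}\,t^{\gamma+d/2}\,k_t(u,u')\,p_t(v,v')\leq C|v|^\gamma|v'|^\gamma,
\]
which is integrable in \eqref{eq:reunion}. Dominated convergence yields
\begin{equation}
T^{-\beta}e^{TE}\,\E\big[\Phi\,e^{-T^{3/2}\bl\cdot\bm G}\big]\to z^2\,\E\,\Phi(\bm\xi,Y),\qquad z=e^{E}\int\mathbb M_{\bl}(d\omega)\,\varphi(u)h(v)\varrho(u+v).
\label{eq:z}
\end{equation}

\emph{Positivity.} It remains to show that $z>0$. If $d=0$, then $\varrho=1$. Otherwise, the bounds of Lemma \ref{le:R} pass to $U^\infty$ and $V^\infty$. By the Borel--Cantelli lemma, for any starting points $u\in K$ and $v\in F$, almost surely
\[
\sup_{s\geq0}\frac{|U_s^\infty|}{(1+s)^{1/4}}<\infty,\qquad \eta:=\min_{i\notin J}\,\inf_{s\geq0}\frac{\ell_i(V^\infty_s)}{(1+s)^{1/4}}>0 .
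\]
For $r\geq1$, the process $rV^\infty_{s/r^2}$ is a copy of $V^\infty$ started from $rv$, and it satisfies $\ell_i\geq\sqrt r\,\eta\,(1+s)^{1/4}$ for all $s$ and all $i\notin J$. Thus $\varrho(u+rv)\to1$ as $r\to\infty$, for every $u$ and $v$. It follows that $\varrho>0$ on a subset of $W$ of positive measure, so $z>0$. This proves Theorem \ref{th:laplace} for reunions, with $Z=z^2$.

\subsection{Meanders}
Now there is one pinned end, and $\Omega_{t,S}$ refers to $[0,S]$ only. The ratios $Q_{t-S}(u_1)/Q_t(u)$ and $\Prob_{v_1}(\tau>t-S)/\Prob_v(\tau>t)$ converge to $e^{SE}\varphi(u_1)/\varphi(u)$ and $h(v_1)/h(v)$. The initial piece therefore has the same limit as before. The Gaussian limit follows with $Q_{t-S}(u_1)$ in place of $k_{t'}(u_1,u_2)$.

Contacts during $[S,t/4]$ are again bounded by Lemma \ref{le:R}. Contacts during $[t/4,t]$ have vanishing probability, because the meander $Y$ stays in the open cone on $[1/4,1]$ and Lemma \ref{le:R}(a) holds up to the final time. Hence $\E_t[\Phi;\Omega_t]\to\varrho(u+v)\,\E\,\Phi(\bm\xi,Y)$. Finally, $e^{tE}t^{\gamma/2}Q_t(u)\Prob_v(\tau>t)\leq C|v|^\gamma$, so dominated convergence in \eqref{eq:meander} proves the theorem with
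\[
Z=z\,\frac{\chi_F}{\chi_W}\int_K\varphi .\tag*{$\square$}
\]

As a check, take $J=\{1,\ldots,N\}$ and $\lambda_j=N+1-j$, so that $\bl\cdot\bm G$ is the total area. With $s=T^{3/2}$, the power $s^{2\beta/3}$ equals $s^{N(2N+1)/3}$ for reunions and $s^{N^2/3}$ for meanders. These are the powers in the exact formulas of \cite{PCB}.

\section{Inverse Laplace transform}
\label{sec:ILT}
The asymptotics of a Laplace transform on the real axis do not in general determine those of the density. Here they do, because of log-concavity. We use the following fact \cite[Proposition 2]{CS}, \cite[Theorem 10.8]{Rockafellar}.
\begin{quote}
(LC) If finite measures on $\R^n$ with log-concave densities $f_T$ converge weakly to a non-zero measure with log-concave density $f$, then $f_T\to f$ locally uniformly in the interior of the support of $f$.
\end{quote}

\subsection{The joint density}
For $\bm g\in(0,\infty)^J$ and $\bm a\in F$, let $\bm A_\epsilon$ be the vector of areas whose gaps are $G_j=\epsilon g_j$ for $j\in J$ and whose mean over the $b$-th free cluster is $a_b$. Define
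\begin{equation}
I(\bm g)=\max_{\bl}\,\big[E(\bl)-\bl\cdot\bm g\big],\qquad
\kappa=2\beta+2q=\begin{cases}2N^2-2\gamma(\bm m)+3q&\text{for reunions},\\ N^2-\gamma(\bm m)+2q&\text{for meanders}.\end{cases}
\label{eq:kappa}
\end{equation}

\begin{theorem}
\label{th:joint}
Consider reunions or meanders above an absorbing wall, and fix $N$, $J$ and $\bm g$. There is a constant $C(\bm g)\in(0,\infty)$ such that, locally uniformly in $\bm a\in F$,
\begin{equation}
\mathcal P_N(\bm A_\epsilon)\sim C(\bm g)\,\epsilon^{-\kappa}\,e^{-I(\bm g)/\epsilon^2}\,\mathcal P_{\bm m}(\bm a),\qquad\epsilon\to0.
\label{eq:fusion}
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{le:H}(b), there is a unique $\bl$ with $\nabla E(\bl)=\bm g$, and it attains the maximum in \eqref{eq:kappa}. Put $T=\epsilon^{-2}$. The linear map from the areas to $\bm G$ and the cluster means has Jacobian $1$. Under the tilted law, the density $f_T$ of $\bm\xi_T$ and the cluster means is log-concave, and
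\[
f_T(\bm0,\bm a)=T^{-q}\,\mathcal L_T^{-1}\,e^{-T\bl\cdot\bm g}\,\mathcal P_N(\bm A_\epsilon).
\]
By Theorem \ref{th:laplace} and (LC), the left-hand side converges locally uniformly to $\det(2\pi\Sigma)^{-1/2}\mathcal P_{\bm m}(\bm a)$. Inserting the asymptotics of $\mathcal L_T$ gives \eqref{eq:fusion}, with $C(\bm g)=Z(\bl)\det(2\pi\Sigma)^{-1/2}$.
\end{proof}

\subsection{Marginal densities and conditioned paths}

\begin{theorem}
\label{th:gap}
In the same setting, fix $\bl\in(0,\infty)^J$ and let $G=\bl\cdot\bm G$. As $x\to0$:

(a) the density of $G$ is asymptotic to $C\,x^{-2\beta-2}\exp\big(-4E(\bl)^3/(27x^2)\big)$ for some $C\in(0,\infty)$;

(b) the law of $X$ conditioned on $G\leq x$ converges weakly, in the uniform topology, to the law of $Y$.
\end{theorem}

\begin{proof}
By homogeneity, $\bl\cdot\nabla E=2E/3$. Choose $T=4E^2/(9x^2)$, so that $\bl\cdot\bm\xi_T=T(G-x)$ and $T^{3/2}x=2TE/3$. Let $\phi$ be the Gaussian density of $\bl\cdot\bm\xi$.

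Let $\mathcal C$ be a closed convex set of paths with $\Prob(Y\in\mathcal C)>0$ and $\Prob(Y\in\partial\mathcal C)=0$. Under the tilted law restricted to $\{X\in\mathcal C\}$, the variable $T(G-x)$ has a log-concave density $f_T^{\mathcal C}$. By Theorem \ref{th:laplace} and (LC), $f_T^{\mathcal C}\to\Prob(Y\in\mathcal C)\,\phi$ locally uniformly.

When $\mathcal C$ is the whole space, the density of $G$ at $x$ equals $T\mathcal L_Te^{2TE/3}f^{\mathcal C}_T(0)$. This is asymptotic to $Z\phi(0)\,T^{\beta+1}e^{-TE/3}$, which proves (a).

For general $\mathcal C$,
\[
\Prob(X\in\mathcal C,\ G\leq x)=\mathcal L_Te^{2TE/3}\int_{-\infty}^0e^{\sqrt T\,y}f_T^{\mathcal C}(y)\,dy\sim\mathcal L_Te^{2TE/3}\,T^{-1/2}\,\phi(0)\,\Prob(Y\in\mathcal C),
\]
since the range $y<-1$ contributes at most $e^{-\sqrt T}$ to the integral. Hence
\begin{equation}
\Prob(X\in\mathcal C\mid G\leq x)\to\Prob(Y\in\mathcal C).
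\label{eq:convex}
\end{equation}
Take a compact convex set of $L$-valued paths that contains $Y$ with probability at least $1-\delta$. Then \eqref{eq:convex} applies to its closed $r$-neighbourhood for all but countably many $r>0$. This gives tightness along any sequence $x\to0$, and shows that limit points are carried by $L$-valued paths. Next, apply \eqref{eq:convex} to the events that the cluster means lie in closed boxes at finitely many times in $(0,1)$. A limit point gives each such event at least the probability that $Y$ does. The finite-dimensional laws of $Y$ have densities, so this inequality extends to open sets, and the two laws coincide. This proves (b).
\end{proof}

For a single gap, $J=\{j\}$ and $\lambda_j=1$, the Hamiltonian is $-\partial_\ell^2+\ell$ on the half-line if $j\geq2$, and $-\frac12\partial_\ell^2+\ell$ if $j=1$. Its ground state energy is $\alpha_1$ or $2^{-1/3}\alpha_1$. Write $\kappa_{N,j}$ for the exponent \eqref{eq:kappa} with $J=\{j\}$.

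\begin{corollary}
\label{co:gap}
As $x\to0$, the density of $A_j-A_{j-1}$ is asymptotic to $C_{N,j}\,x^{-\kappa_{N,j}}e^{-4\alpha_1^3/(27x^2)}$ for $2\leq j\leq N$, and the density of $A_1$ is asymptotic to $C_{N,1}\,x^{-\kappa_{N,1}}e^{-2\alpha_1^3/(27x^2)}$. All the constants are positive.
\end{corollary}

Thus the essential singularity is the same for all pairs of neighbours. The number of paths and the position of the pair enter through the prefactor.

\section{Exponents}
\label{sec:E}
The degree $\gamma(\bm m)$ is explicit in two situations. If all $d$ masses are equal, then $\gamma=d^2$. If $d=2$, then in the coordinates $\sqrt{m_b}\,y_b$ the cone $F$ is a planar wedge of angle $\vartheta$, and
\begin{equation}
\gamma(m_1,m_2)=\frac\pi\vartheta,\qquad\vartheta=\arctan\sqrt{m_1/m_2}.
\label{eq:wedge}
\end{equation}
Together with Corollary \ref{co:gap}, this gives \eqref{eq:example}. Further values are listed in table \ref{table}.

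\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c||c|c|}\hline
$N$&$J$&$\bm m$&$\gamma(\bm m)$&$\kappa$, reunions&$\kappa$, meanders\\\hline
any&$\{1\}$&$(1,\ldots,1)$&$(N-1)^2$&$4N+1$&$2N+1$\\
2&$\{2\}$&$(2)$&1&9&5\\
3&$\{2\}$&$(2,1)$&3.2885&14.4229&7.7115\\
3&$\{3\}$&$(1,2)$&5.1043&10.7914&5.8957\\
4&$\{2,3\}$&$(3,1)$&3&32&17\\
4&$\{1,3\}$&$(2,1)$&3.2885&31.4229&16.7115\\
any&$\{1,\ldots,N\}$&none&0&$2N^2+3N$&$N^2+2N$\\\hline
\end{tabular}
\caption{The exponent $\kappa$ of Theorem \ref{th:joint}. Decimal entries are rounded values of transcendental numbers. For $N=1$, the first row gives the power $x^{-5}$ of the Airy distribution.}
\label{table}
\end{table}

\begin{corollary}
If there are exactly two free clusters, then $\beta$ and $\kappa$ are transcendental unless $m_1/m_2\in\{1/3,1,3\}$. In particular, transcendental exponents occur for every $N\geq3$.
\end{corollary}

\begin{proof}
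The number $\cos2\vartheta=(m_2-m_1)/(m_1+m_2)$ is rational and lies in $(-1,1)$. By Niven's theorem \cite{Niven}, $\vartheta/\pi$ is rational only if this number is $0$ or $\pm1/2$, which gives the three listed ratios. Since $(-1)^{2\vartheta/\pi}=e^{2i\vartheta}$ is algebraic, the Gelfond--Schneider theorem \cite{Niven} shows that $\vartheta/\pi$ is otherwise transcendental. For any $N\geq3$, the set $J=\{1,\ldots,N-3\}\cup\{N-1\}$ gives $\bm m=(2,1)$.
\end{proof}

The Laplace transforms in \cite{PCB} are rational powers of $s$ times Dirichlet series in $s^{2/3}$. By Theorem \ref{th:laplace}, $\E e^{-s\bl\cdot\bm G}$ cannot have that form when $\beta$ is transcendental.

For $N\geq4$ and $j\geq2$ we have no closed form for $\kappa_{N,j}$, but its size can be determined. The proof, given in appendix \ref{ap:N}, views $\gamma(\bm m)+d/2$ as the energy of a trapped hard-core gas containing one heavy particle.

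\begin{theorem}
\label{th:N}
There are absolute constants $c,C>0$ such that, for reunions and meanders and all $1\leq j\leq N$,
\[
c\,N^{1/3}(N+1-j)^{2/3}\leq\kappa_{N,j}\leq C\,N^{1/3}(N+1-j)^{2/3}.
\]
\end{theorem}

The exponent is therefore of order $N$ in the bulk and near the wall, and of order $N^{1/3}$ for the two largest areas.

\section{Conclusions}
We have found how the joint density of the areas swept by $N$ vicious paths above an absorbing wall vanishes at each face of its support. Formula \eqref{eq:fusion} is a fusion rule. The essential singularity comes from the internal motion of the clusters, while the power depends on a new system of vicious walkers whose masses are the cluster sizes. Although the total area is a free-fermion quantity, the joint law contains exponents of walkers with unequal masses.

Several questions remain open. The amplitudes involve the escape probability $\varrho$ in \eqref{eq:z}, for which we have no closed form. The reflecting wall of \cite{PCB} is not covered, since our inversion relies on log-concavity. It would also be interesting to know whether $\kappa_{N,N}/N^{1/3}$ converges, and whether $\kappa_{N,j}/N$ converges when $j/N$ does.

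\appendix
\section{The Hamiltonian of the clusters}
\label{ap:H}
Here we prove Lemma \ref{le:H}. The quadratic forms of the operators $H_{\bl}$ have a common domain and are affine in $\bl$, so they form an analytic family \cite[Chapter VII]{Kato}. Hence $E$ and $\varphi\in L^2$ are analytic in $\bl$, and the spectral gap is locally bounded below.

The kernel $k_1$ is bounded by the free heat kernel, and the Feynman--Kac formula gives $Q_1(u)\leq Ce^{-c|u|}$. So $k_1(u,\cdot)$ and $Q_1$ are bounded in $L^2$, uniformly in $u$ and locally uniformly in $\bl$. By dominated convergence they are continuous in $\bl$ as elements of $L^2$. Part (a) now follows from the spectral theorem and the identities
\begin{gather*}
k_t(u,u')=\bracket{k_1(u,\cdot),e^{-(t-2)H_{\bl}}k_1(u',\cdot)},\qquad Q_t(u)=\bracket{k_1(u,\cdot),e^{-(t-2)H_{\bl}}Q_1},\\
\varphi(u)=e^E\bracket{k_1(u,\cdot),\varphi},\qquad\int_K\varphi=e^E\bracket{Q_1,\varphi}.
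\end{gather*}
The third identity also shows that $\varphi$ is bounded, and then that $\varphi\leq CQ_1$.

Let $(E_n,\varphi_n)_{n\geq1}$ be the excited states. Second-order perturbation theory gives
\[
\bm\theta\cdot\Sigma\bm\theta=2\sum_{n\geq1}\frac{\bracket{\varphi_n,(\bm\theta\cdot\bm\ell)\varphi}^2}{E_n-E}.
\]
This is positive for $\bm\theta\neq0$, because $\bm\theta\cdot\bm\ell$ is not constant. Thus $E$ is strictly concave and $\nabla E$ is injective. Also $\partial_jE=\int\ell_j\varphi^2>0$.

To prove surjectivity, extend $E$ to $[0,\infty)^J$ as the infimum of the quadratic form over normalised smooth functions of compact support. It is upper semicontinuous and $O(|\bl|^{2/3})$. So for $\bm g\in(0,\infty)^J$ the function $E(\bl)-\bl\cdot\bm g$ attains its maximum. It suffices to exclude a maximum on the boundary, and for this we show that
\begin{equation}
E(\bl+\delta\bm e_j)\geq E(\bl)+c\,\delta^{2/3}\qquad\text{if }\lambda_j=0\text{ and }\delta>0.
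\label{eq:steep}
\end{equation}
Let $n\in L^\perp$ be the unit vector with $\ell_j(n)>0$ and $\ell_i(n)=0$ for $i\in J\setminus\{j\}$. Write $u=rn+w$ with $w\perp n$, so that $\bl\cdot\bm\ell$ depends only on $w$. Let $E'$ be the bottom of the Dirichlet spectrum of $-\frac12\Delta_w+\bl\cdot\bm\ell(w)$ on $\{w:\ell_i(w)>0,\ i\in J\setminus\{j\}\}$, with $E'=0$ if $q=1$. Product trial functions whose factor in $r$ is wide and supported far out show that $E(\bl)\leq E'$. On the other hand,
\[
H_{\bl+\delta\bm e_j}=\left(-\tfrac12\Delta_w+\bl\cdot\bm\ell(w)\right)+\left(-\tfrac12\partial_r^2+\delta\,\ell_j(u)\right).
\]
At fixed $r$, the first term is at least $E'$. At fixed $w$, the second is an Airy operator on the half-line $\ell_j>0$, so it is at least $c\,\delta^{2/3}$. This proves \eqref{eq:steep}.\hfill$\square$

\section{Width and separation of the clusters}
\label{ap:R}
Here we prove Lemma \ref{le:R}. Constants may depend on $\bl$ and on the endpoints.

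(a) Apply the Markov property at times $s$ and $s+1$. By Lemma \ref{le:H}(a), the weights of the parts before $s$ and after $s+1$ are at most $Ce^{-sE}$ and $Ce^{-(t-s-1)E}$. For meanders the second bound also holds when $t-s-1<2$, because $Q\leq1$. The normalisation is at least $ce^{-tE}$. Let $M$ be the maximal displacement of a Brownian motion in $L^\perp$ during one unit of time. Since $\bl\cdot\bm\ell(w)\geq c|w|$ on $K$,
\[
\Prob_t\Big(\max_{[s,s+1]}|U|>R\Big)\leq C\int_K\E\big[e^{-c|w|+cM};\ |w|+M>R\big]\,dw .
\]
Bounding the indicator by $e^{c(|w|+M-R)/2}$ shows that this is at most $Ce^{-cR/2}$.

(b) Let $1\leq s\leq t/4$. With respect to Brownian motion started at $v$ and restricted to $\{\tau>2s\}$, the law of $V$ on $[0,2s]$ has density
\[
\frac{p_{t-2s}(B_{2s},v')}{p_t(v,v')}\quad\text{for reunions},\qquad\frac{\Prob_{B_{2s}}(\tau>t-2s)}{\Prob_v(\tau>t)}\quad\text{for meanders}.
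\]
By the estimates of section \ref{sec:MD}, both are at most $C|B_{2s}|^\gamma$ for large $t$. By the Cauchy--Schwarz inequality, the probability in (b) is at most
\[
C\,\E_v\big[|B_{2s}|^{2\gamma};\tau>2s\big]^{1/2}\;\Prob_v\Big(\tau>s,\ 0<\min_{[s,2s]}\ell_i(B)\leq2s^{1/4}\Big)^{1/2}.
\]
The expectation is at most $Cs^{\gamma/2}$ by \eqref{eq:hk1}. Given the path up to time $s$, the minimum has a density bounded by $Cs^{-1/2}$, so the last probability is at most $Cs^{-\gamma/2-1/4}$. The whole expression is therefore at most $Cs^{-1/8}$.\hfill$\square$

\section{The exponent for many paths}
\label{ap:N}
Here we prove Theorem \ref{th:N}. All constants are absolute. The case $j=1$ is in table \ref{table}, so let $j\geq2$ and $k=N+1-j$. There are $N-1$ free clusters: $j-2$ of mass one, then one of mass two, then $k-1$ of mass one.

The function $h(y)e^{-|y|^2/2}$ is the Dirichlet ground state in $F$ of
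\[
\sum_b\left(-\frac1{2m_b}\partial_{y_b}^2+\frac{m_b}2y_b^2\right),
\]
with energy $\mathcal E(\bm m)=\gamma(\bm m)+d/2$. For $n$ unit masses this energy is $\mathcal E_n=n^2+n/2$. Put $D=\mathcal E_N-\mathcal E(\bm m)$. Then $\kappa_{N,j}$ equals $2D+2$ for reunions and $D+3/2$ for meanders, so it suffices to show that $D$ is of order $N^{1/3}k^{2/3}$.

We use repeatedly that the ground state energy of $n$ ordered identical particles is the sum of the $n$ lowest one-particle levels. For $y\geq0$, let $\mu_1(y)<\mu_2(y)<\cdots$ be the Dirichlet eigenvalues of $-\frac12\partial_r^2+yr+\frac12r^2$ on $r>0$. They increase with $y$, and
\begin{equation}
c\big(n+(ny)^{2/3}\big)\leq\mu_n(y)\leq C\big(n+(ny)^{2/3}\big).
\label{eq:mu}
\end{equation}
Indeed, dropping either term of the potential gives $\mu_n\geq2n-\frac12$ and $\mu_n\geq2^{-1/3}y^{2/3}\alpha_n$, where $\alpha_n\geq cn^{2/3}$. Confining the particle to $(0,R)$ gives $\mu_n\leq\pi^2n^2/(2R^2)+yR+R^2/2$, and we take $R=\min\{n^{1/2},(n^2/y)^{1/3}\}$.

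\emph{Upper bound.} Drop the kinetic energy of the heavy particle and freeze its position $y$. This gives $\mathcal E(\bm m)\geq\inf_y\mathcal U(y)$, where
\[
\mathcal U(y)=\mathcal B(y)+y^2+\sum_{n=1}^{k-1}\left(\mu_n(y)+\frac{y^2}2\right)
\]
and $\mathcal B(y)$ is the ground state energy of $j-2$ ordered unit oscillators in $(0,y)$. Requiring $j-2$ particles to lie below $y$ and the others above it can only raise the energy. Applying this to $N$ and to $N-2$ unit masses, we obtain
\[
\mathcal U(y)+\mu_k(y)+\mu_{k+1}(y)\geq\mathcal E_N,\qquad\mathcal U(y)-y^2\geq\mathcal E_{N-2}=\mathcal E_N-4N+3 .
\]
Use the first inequality for $y\leq2\sqrt N$ and the second otherwise. Then $D\leq2\mu_{k+1}(2\sqrt N)\leq CN^{1/3}k^{2/3}$ by \eqref{eq:mu}.

\emph{Lower bound.} Let $\psi$ be the normalised ground state of $N$ unit masses, extended by zero outside $W$. Write $\bracket f=\int f\psi^2$ and $\mathcal K_i=\frac12\|\partial_{x_i}\psi\|^2$. Fix $i\geq j$ and freeze $x_i$. As a function of the other $N-1$ ordered variables, $\psi$ is a trial function for the masses $\bm m$, with $x_{j-1}$ as the heavy particle. Integrating the variational inequality over $x_i$ gives
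\[
\mathcal E(\bm m)\leq\mathcal E_N-\mathcal K_i-\tfrac12\bracket{x_i^2}-\tfrac12\mathcal K_{j-1}+\tfrac12\bracket{x_{j-1}^2}.
\]
Summing over the $k$ values $i=j,\ldots,N$,
\[
kD\geq\sum_{i=j}^N\left(\mathcal K_i+\tfrac12\bracket{x_i^2-x_{j-1}^2}\right)\geq\sum_{n=1}^k\bracket{\mu_n(x_{j-1})}.
\]
The last step freezes $x_1,\ldots,x_{j-1}$ and uses the ordered variables $r_i=x_i-x_{j-1}$. By \eqref{eq:mu},
\[
D\geq c\left(k+k^{2/3}\bracket{x_{j-1}^{2/3}}\right).
\]
This suffices if $k\geq N/4$. Otherwise $j-2\geq N/2$. The lowest $j-2$ particles are confined to $(0,x_{j-1})$, so
\[
\mathcal E_N\geq\sum_{i=1}^{j-2}\mathcal K_i\geq\frac{\pi^2}2\bracket{x_{j-1}^{-2}}\sum_{n=1}^{j-2}n^2 .
\]
Hence $\langle x_{j-1}^{-2}\rangle\leq C/N$, and Jensen's inequality gives $\langle x_{j-1}^{2/3}\rangle\geq cN^{1/3}$. Thus $D\geq cN^{1/3}k^{2/3}$ in all cases.\hfill$\square$

\end{document}
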